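# The Clique and Chromatic Numbers of Random Circular Arc Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random sample of $2n$ angles, read in pairs, determines $n$ arcs, whose intersection graph is a *random circular arc graph* (RCAG). Gehlot and Laha introduced these graphs to test circular data for randomness, and proposed the study of their clique, chromatic and independence numbers. We find the limit distributions of all three. The clique and chromatic numbers both exceed $n/2$ by the same deterministic term, of order $\sqrt n(\log n)^{3/4}$, which comes from random upright matching. Once this term is removed, the clique number agrees, up to $o_P(\sqrt n)$, with the number of arcs longer than a semicircle. The chromatic number agrees, to the same accuracy, with the optimal bin packing of the arc lengths. Hence the clique number is asymptotically normal, the chromatic number is not, and their difference divided by $\sqrt n$ has a strictly positive limit in distribution. We also obtain a distribution-free test of randomness.

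## 1 Introduction

A distribution-free test needs a summary of the data whose law under independence is the same for every continuous population. For circular data, the summary should also ignore the choice of zero direction. Gehlot and Laha (2025) proposed a graph with both properties. They pair consecutive observations into arcs and join two arcs when they meet. They based two tests on the edges and degrees of this graph, and left its clique number $\omega$, chromatic number $\chi$ and independence number $\alpha$ for future research.

For linear data, these parameters are well understood. In an interval graph, both $\omega$ and $\chi$ equal the largest number of intervals covering one point. Scheinerman (1988) showed that this number is $n/2+o(n)$ for random intervals. Justicz et al. (1990) and Boucheron and Fernandez de la Vega (2001) studied the independence number.

On the circle, pairwise intersecting arcs need not have a common point, and $\chi$ can exceed $\omega$. A maximum clique can be found by bipartite matching (Gavril, 1974), and $\chi\le 3\omega/2$ always holds (Karapetyan, 1980), but computing $\chi$ is NP-hard (Garey et al., 1980). Sanders and Vöcking (2002) studied the largest number of random arcs covering one point. We know of no earlier limit law for $\omega$ or $\chi$ in an RCAG.

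In this paper, we determine their joint limit law. Let $\ell_1,\dots,\ell_n$ be the probabilities that the population distribution assigns to the arcs. Let $L_n$ be the number of $\ell_i$ that are at least $1/2$, and let $B_n$ be the least number of unit bins into which $\ell_1,\dots,\ell_n$ can be packed. Our main results, Theorems 4.1 and 4.5, give
$$\omega=L_n+d_n+o_P(\sqrt n),\qquad \chi=B_n+d_n+o_P(\sqrt n).$$
Here $d_n\asymp\sqrt n(\log n)^{3/4}$ is the expected number of unmatched points in an upright matching problem of size $n/4$. Thus the positions of the arcs contribute a term that is larger than the fluctuations but is deterministic, and the fluctuations come from the lengths alone. Theorem 4.7 expresses the joint limit through one Brownian motion. In particular, $P(\chi=\omega)\to0$.

Several earlier ideas enter the proof. Upright matching, and its use for pairing an object with a near-complement, come from Karp et al. (1984). Its order of magnitude is due to Shor (1986), Leighton and Shor (1989), and Rhee and Talagrand (1988). These bounds leave an uncertainty much larger than $\sqrt n$, so we also have to show that the optimal dual curves are nearly straight. We do this by a curvature argument of the kind used for longest increasing subsequences (Johansson, 2000). Otto et al. (2025) and Cheng et al. (2026) obtain leading-order asymptotics for related Gaussian problems by other methods, and the latter paper also proves superconcentration.

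For colouring, we adapt the dual feasible functions of bin packing (Lueker, 1983). The limit law of $B_n$ itself is due to Rhee and Talagrand (1989), and Rhee (1993) showed that three uniform items per bin suffice up to $o(\sqrt n)$ bins. We do not assume either result.

Section 2 describes cliques and pairings of arcs by Lipschitz curves on a cylinder. Section 3 analyses the optimal curves. Section 4 derives the limit laws, Section 5 gives the test, and Section 6 concludes.

## 2 Random Circular Arc Graphs

### 2.1 Basic Definitions

Let $\Theta_1,\Phi_1,\dots,\Theta_n,\Phi_n$ be i.i.d. with a continuous circular distribution. Let $A_i$ be the closed arc running anticlockwise from $\Theta_i$ to $\Phi_i$. The RCAG $G$ has vertices $1,\dots,n$, and $i\ne j$ are adjacent when $A_i\cap A_j\neq\emptyset$. By the probability integral transform, we may assume that the endpoints are uniform on $\mathbb R/\mathbb Z$. Then $\ell_i$ is the length of $A_i$.

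Let $x_i\in\mathbb R/2\mathbb Z$ be twice the midpoint of $A_i$. The points $(x_i,\ell_i)$ are i.i.d. uniform on the cylinder $(\mathbb R/2\mathbb Z)\times[0,1]$, and
$$A_i\cap A_j\ne\emptyset\iff \ell_i+\ell_j\ge \operatorname{dist}(x_i,x_j)=1-\operatorname{dist}(x_i,x_j+1).\tag{1}$$
Exchanging the endpoints of an arc corresponds to the map $\iota(x,\ell)=(x+1,1-\ell)$.

Let $\mathcal L$ be the set of 1-Lipschitz functions $f:\mathbb R/2\mathbb Z\to[0,1]$. The *dual* of $f$ is $f^*(x)=1-f(x+1)$. We say that $i$ is *above* $f$ if $\ell_i\ge f(x_i)$. For a set $J$ of vertices, put
$$N_J(f)=\#\{i\in J: i\text{ is above }f\},\qquad Q_J(f)=\tfrac12\big(N_J(f)+N_J(f^*)\big).$$
We omit $J$ when it is the whole vertex set, and we identify $t\in[0,1]$ with a constant function. Thus $Q(t)=Q(1-t)$ and $Q(1/2)=L_n$.

### 2.2 Cliques and Pairings

The results of this subsection are deterministic.

**Lemma 2.1.** *(a) If $i$ is above $f\in\mathcal L$ and $j$ is above $f^*$, then $A_i$ meets $A_j$.*

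*(b) For every vertex set $I$, there is $g\in\mathcal L$ such that each $i\in I$ is above $g$, and each $j$ whose arc meets all the arcs of $I$ is above $g^*$.*

*Proof.* In (a), $\ell_i+\ell_j\ge1+f(x_i)-f(x_j+1)\ge1-\operatorname{dist}(x_i,x_j+1)$. For (b), take
$$g(x)=\min\Big\{1,\ \min_{i\in I}\big(\ell_i+\operatorname{dist}(x,x_i)\big)\Big\}.$$
Then $g(x_i)\le\ell_i$ for $i\in I$. If $A_j$ meets all the arcs of $I$, then (1) gives $\ell_j+g(x_j+1)\ge1$. ∎

**Lemma 2.2.** $\omega(G)=\max\{Q(f):f\in\mathcal L,\ f=f^*\}$.

*Proof.* If $f=f^*$, the vertices above $f$ form a clique by Lemma 2.1(a). Conversely, apply Lemma 2.1(b) to a clique $I$. Its vertices are above both $g$ and $g^*$, and hence above the self-dual function $(g+g^*)/2$. ∎

Dropping the condition $f=f^*$ gives a bound for colourings.

**Lemma 2.3.** *Every vertex set $J$ can be properly coloured with at most $\max_{f\in\mathcal L}Q_J(f)+1$ classes of size at most two. Its lengths can be packed into at most $\max_{t\in[0,1]}Q_J(t)+1$ bins.*

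*Proof.* Let $H$ be the graph on $J$ that joins disjoint arcs. The Gallai–Edmonds theorem (Lovász and Plummer, 1986, Section 3.2) gives a set $S\subseteq J$ with two properties. First, every odd component of $H-S$ is factor-critical, meaning that deleting any one vertex leaves a perfect matching. Second, a maximum matching of $H$ misses exactly $k-|S|$ vertices, where $k$ is the number of odd components.

At most one odd component has more than one vertex. Indeed, suppose there are two. The first contains disjoint arcs $A,A'$. Every arc of the second meets both, so it contains one of the two gaps between $A$ and $A'$. Arcs containing the same gap are nonadjacent in $H$, so the second component is bipartite. A factor-critical graph with more than one vertex cannot be bipartite.

Let $I$ be the set of isolated vertices of $H-S$, so that $k\le|I|+1$. Use the edges of a maximum matching and the unmatched vertices as colour classes. Their number is
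$$\tfrac12(|J|+k-|S|)\le\tfrac12(|I|+|J\setminus S|+1).$$
Every arc of $J\setminus S$ meets every arc of $I$. Lemma 2.1(b) gives $|I|\le N_J(g)$ and $|J\setminus S|\le N_J(g^*)$, which proves the first statement.

For the second, let $H$ join $i\ne j$ when $\ell_i+\ell_j<1$. Every edge has an end of length below $1/2$, and any two such vertices are adjacent. So again at most one component of $H-S$ contains an edge. With $t=\min\{1,\min_{i\in I}\ell_i\}$, we have $|I|\le N_J(t)$ and $|J\setminus S|\le N_J(1-t)+1$. The same count applies. ∎

## 3 Optimal Curves

### 3.1 Notation and Known Results

Take independent Poisson processes of *plus* and *minus* points in the unit square, each of intensity $\lambda$. A plus point may be matched to a minus point lying above it and to its right. Let $u(\lambda)$ be the expected number of plus points missed by a maximum matching. We define
$$d_n=u(n/4).$$

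Throughout, $c$ and $C$ denote positive absolute constants, and $n$ is large. The upright matching theorem (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989) states that
$$c\sqrt\lambda(\log\lambda)^{3/4}\le u(\lambda)\le C\sqrt\lambda(\log\lambda)^{3/4}\qquad(\lambda\ge2).\tag{2}$$
It is usually stated for fixed sample sizes. Poissonization changes the mean by $O(\sqrt\lambda)$. Matching two superposed samples separately also shows that
$$u(\lambda+\mu)\le u(\lambda)+u(\mu).\tag{3}$$

We use the following concentration inequality (Wu, 2000, Proposition 3.1). Let $X$ be an integrable function of a Poisson process whose expected number of points is at most $\lambda$. If adding a point always changes $X$ by at most one, then
$$P(|X-EX|>r)\le2\exp\{-\tfrac r2\log(1+r/\lambda)\}\qquad(r>0).\tag{4}$$
The right side is at most $2e^{-r^2/(4\lambda)}$ for $r\le\lambda$. Also, $\operatorname{Var}X\le C\lambda$ for $\lambda\ge1$.

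We fix the parameters
$$T=\log n,\quad K=2\lceil T^{1/5}\rceil,\quad w=1/K,\quad \delta=w^{10},\quad R=\sqrt n\log T,\quad \varepsilon=\sqrt{nw}\,\log T,$$
and the grid $\Gamma=\{0,w,2w,\dots,1\}$, which contains $1/2$. Note that
$$\varepsilon=O\big(\sqrt n\,(\log n)^{-1/10}\log\log n\big)=o(\sqrt n).$$

An event is *very likely* if it fails with probability $O(T^{-A})$ for every fixed $A$. By (4), $|X-EX|\le R$ is very likely when $\lambda\le Cn$, and $|X-EX|\le\varepsilon$ is very likely when $\lambda\le Cnw$. These bounds are uniform, so we may impose $T^{O(1)}$ of them at once.

### 3.2 Paths in the Plane

Take independent plus and minus Poisson processes of intensity $n/2$ on $[-3,3]^2$. A *path* is a 1-Lipschitz function $f$ on an interval $[a,b]$. Its *weight* is
$$W(f)=\#\{\text{plus }(x,y):a\le x<b,\ y\ge f(x)\}-\#\{\text{minus }(x,y):a\le x<b,\ y>f(x)\}.$$
Weights add when paths are concatenated.

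Write $p\preceq q$ if $|q_2-p_2|\le q_1-p_1$. In this case, let $M(p,q)$ be the largest weight of a path from $p$ to $q$, and put
$$\tau(p,q)=\sqrt{(q_1-p_1)^2-(q_2-p_2)^2}.$$
The paths from $p$ to $q$ fill a rectangle with sides of slope $\pm1$ and area $\tau(p,q)^2/2$. All such rectangles used below lie in $[-3,3]^2$. Set $h(\tau)=u(n\tau^2/4)$, so that $h(1)=d_n$.

**Lemma 3.1.** *We have $EM(p,q)=h(\tau(p,q))$. The function $h$ is nonnegative and superadditive on $[0,1]$, and hence nondecreasing there.*

*Proof.* The points outside the rectangle contribute the same amount to every path, and this amount has mean zero. Consider the points inside it. For a set $S$ of plus points, let $S'$ be the set of minus points in the cones $\{(x,y):y\ge s_2+|x-s_1|\}$, $s\in S$. Almost surely, no minus point lies on the boundary of such a cone.

If $S$ is the set of plus points on or above a path, the inner points contribute at most $|S|-|S'|$ to its weight. Conversely, given $S$, take the minimum of the upper boundary of the rectangle and the functions $s_2+|x-s_1|$, $s\in S$. This is a path from $p$ to $q$, and the inner points contribute at least $|S|-|S'|$ to it.

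The largest inner contribution is therefore $\max_S(|S|-|S'|)$. By the defect form of Hall's theorem, this is the number of unmatched plus points. An affine map turns the rectangle into the unit square and the cones into upper right quadrants, which proves the formula. Superadditivity follows by concatenating paths between three points on a horizontal line. ∎

We next move endpoints onto a lattice. For $p\preceq q$ in $D=[0,1]\times[-1,2]$, choose $p',q'\in\delta\mathbb Z^2$ with
$$p_1-p_1',\ q_1'-q_1\in[\delta,2\delta],\qquad |p_2'-p_2|,\ |q_2'-q_2|\le\delta.$$
Any path from $p$ to $q$ extends to a path from $p'$ to $q'$ by adding two straight segments.

**Lemma 3.2.** *For all $p\preceq q$ in $D$,*
$$h(\tau(p',q'))\le h(\tau(p,q))+\varepsilon.\tag{5}$$
*Moreover, the following statements are very likely.*

*(a) Every straight path of horizontal length at most $2\delta$ has $|W|\le\varepsilon$.*

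*(b) For all $p\preceq q$ in $D$, we have $M(p,q)\le h(\tau(p,q))+2R$.*

*Proof.* We have $0\le\tau(p',q')^2-\tau(p,q)^2\le C\delta$. By (2) and (3), $h$ increases by at most $C\sqrt{n\delta}\,T^{3/4}=o(\varepsilon)$. This proves (5).

For (a), condition on the positions of the points, so that their signs are independent and fair. Very likely there are at most $Cn$ points, no three are collinear, and each vertical strip of width $2\delta$ contains at most $Cn\delta$ of them. The regions above straight paths cut out $O(n^4)$ subsets of the points. Hoeffding's inequality and a union bound show that, with probability $1-O(1/n)$, all the relevant signed sums are $O(\sqrt{n\delta T})=o(\varepsilon)$. The distinction between $\ge$ and $>$ affects at most two points.

For (b), there are $T^{O(1)}$ pairs $(p',q')$. By (4), very likely each satisfies $M(p',q')\le h(\tau(p',q'))+R$. By (a), $M(p,q)\le M(p',q')+2\varepsilon$. Now apply (5). ∎

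The error $R$ in part (b) is too large for a limit theorem. However, it is small enough to confine good paths to thin strips, where (4) is stronger. Call a path $f$ on $[0,1]$ *flat* if $\max|f-f(0)|\le w$. Write $W(t)$ for the weight of the constant path $t$ on $[0,1]$.

**Proposition 3.3.** *Very likely the following hold for all $s,t\in[0,1]$ and all paths $f$ on $[0,1]$ with $f(0)\in[0,1]$.*

*(a) $|W(t)|\le CR$, and $|W(s)-W(t)|\le C\varepsilon$ whenever $|s-t|\le w$.*

*(b) If $f$ is not flat, then $W(f)\le d_n-\sqrt n\,T^{1/3}$.*

*(c) If $f$ is flat, then $W(f)\le W(f(0))+d_n+C\varepsilon$.*

*(d) If $t\in\Gamma$, some flat path from $(0,t)$ to $(1,t)$ has weight at least $W(t)+d_n-C\varepsilon$.*

*Proof.* (a) The process $W(t)$ has independent centred increments, with variance $n$ per unit height. By Doob's inequality, $E\sup|W(t)|\le C\sqrt n$, and the oscillation over a grid interval has mean at most $C\sqrt{nw}$. Apply (4) to these variables.

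(b) Choose $x$ with $|f(x)-f(0)|>w$, and split $f$ at $x$. Let $\tau_1,\tau_2$ be the values of $\tau$ for the endpoints of the two pieces. Then $\tau_1\le\sqrt{x^2-w^2}\le x-w^2/2$ and $\tau_2\le1-x$. Lemmas 3.1 and 3.2 give
$$W(f)\le h(\tau_1)+h(\tau_2)+4R\le d_n-h(w^2/2)+4R.$$
By (2), $h(w^2/2)\ge cw^2\sqrt n\,T^{3/4}$, which is of order $\sqrt n\,T^{7/20}$. The claim follows because $7/20>1/3$.

(c) Let $t\in\Gamma$ be nearest to $f(0)$, and extend $f$ to the lattice points $p',q'$. The extended path stays in the strip $|y-t|\le2w$. Let $X$ be the largest weight of a path from $p'$ to $q'$ in this strip, minus the weight of the constant path $t$ on $[p_1',q_1']$.

For fixed $(t,p',q')$, the variable $X$ depends only on the points in the strip, and adding a point changes it by at most one. By Lemma 3.1 and (5), $EX\le d_n+\varepsilon$. Hence, very likely, $X\le d_n+2\varepsilon$ for all the $T^{O(1)}$ triples that can arise. Removing the added segments from both paths costs at most $4\varepsilon$ by Lemma 3.2(a). Part (a) then replaces $W(t)$ by $W(f(0))$.

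(d) Put $Y=M((0,t),(1,t))-W(t)$. Define $X$ in the same way, using only flat paths. Then $0\le X\le Y$, $EY=d_n$ and $EY^2\le CnT^{3/2}$. Very likely $M((0,t),(1,t))\ge d_n-R$, and then (b) forces $X=Y$. Therefore
$$d_n-EX\le(EY^2)^{1/2}P(X\ne Y)^{1/2}\le\varepsilon.$$
The variable $X$ depends only on a strip of height $2w$. So (4) shows that very likely $X\ge d_n-2\varepsilon$ for all $t\in\Gamma$. ∎

### 3.3 Curves on the Cylinder

We return to the RCAG. Call $f\in\mathcal L$ *level* if $\max|f-f(0)|\le2w$.

**Theorem 3.4.** *Very likely the following hold for all $s,t\in[0,1]$ and $f\in\mathcal L$.*

*(a) $|Q(t)-n/2|\le CR$, and $|Q(s)-Q(t)|\le C\varepsilon$ whenever $|s-t|\le w$.*

*(b) If $f$ is not level, then $Q(f)\le n/2+d_n-\frac13\sqrt n\,T^{1/3}$.*

*(c) $Q(f)\le Q(f(0))+d_n+C\varepsilon$.*

*(d) For each $t\in\Gamma\setminus\{0,1\}$, there is $f_t\in\mathcal L$ with $|f_t-t|\le w$ and $Q(f_t)\ge Q(t)+d_n-C\varepsilon$. The function $f_{1/2}$ can be chosen self-dual.*

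*Proof.* First let the number $m$ of arcs be Poisson with mean $n$. Regard $(x_i,\ell_i)$ as a plus point and $\iota(x_i,\ell_i)$ as a minus point. Within each half $[j,j+1)\times[0,1]$, $j=0,1$, the plus and minus points come from disjoint parts of the cylinder. They are therefore independent Poisson processes of intensity $n/2$. Let $W_j(f)$ be the weight of $f|_{[j,j+1]}$ computed from these points.

A vertex fails to be above $f^*$ exactly when its minus point is strictly above $f$. Hence
$$Q(f)-m/2=\tfrac12\big(W_0(f)+W_1(f)\big).\tag{6}$$
Adding independent points completes each half to a copy of the model of Section 3.2, in which $W_j(f)=W(f)-W(1)$. Very likely the conclusions of Proposition 3.3 hold in both copies. Independence between the copies is not needed.

Part (a), with $m/2$ in place of $n/2$, is immediate. If either half of $f$ is not flat, then (6) is at most $d_n-\frac12\sqrt n\,T^{1/3}+CR$. If both halves are flat, then $f$ is level and $|f(1)-f(0)|\le w$, so $Q(f)\le Q(f(0))+d_n+C\varepsilon$. These two cases give (b) and (c).

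For (d), join the two paths from Proposition 3.3(d). When $t=1/2$, instead take the path on the first half and extend it by $f(x+1)=1-f(x)$. For self-dual $f$, we have $Q(f)=m_1+W_0(f)$, where $m_1$ is the number of plus points in the second half. Thus $Q(f)-Q(1/2)=W_0(f)-W_0(1/2)\ge d_n-C\varepsilon$.

It remains to pass to exactly $n$ arcs. For any fixed set $J$ of $k$ independent arcs, we claim that
$$E\sup_{f\in\mathcal L}|Q_J(f)-k/2|\le Ck^{3/4}.\tag{7}$$
Cut the cylinder into $2r^2$ squares of side $1/r$. The graph of any $f\in\mathcal L$ meets $O(r)$ of them. So $\sup_f|N_J(f)-EN_J(f)|$ is at most $Ck/r$ plus the sum of the absolute deviations of the counts in the squares. This bound has mean $O(k/r+r\sqrt k)$. Taking $r=\lceil k^{1/4}\rceil$ and using $EQ_J(f)=k/2$ proves (7).

Take the two samples to be initial segments of one i.i.d. sequence. By (7), their centred functions $Q-m/2$ and $Q-n/2$ differ in supremum norm by a variable of mean at most $CE|m-n|^{3/4}\le Cn^{3/8}$. By Markov's inequality, this difference is very likely at most $\varepsilon$. All four statements therefore carry over. ∎

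## 4 Limit Laws

### 4.1 Clique Number

**Theorem 4.1.** *Very likely $|\omega(G)-L_n-d_n|\le C\varepsilon$.*

*Proof.* We use Lemma 2.2 and Theorem 3.4. The self-dual function $f_{1/2}$ gives the lower bound.

For the upper bound, let $f=f^*$, so that $f(0)+f(1)=1$. If $f$ is level, then $|f(0)-1/2|\le w$, and parts (a) and (c) give $Q(f)\le L_n+d_n+C\varepsilon$. If $f$ is not level, parts (a) and (b) give a smaller bound. ∎

**Remark 4.2.** The proof also describes the maximum cliques. Very likely each of them contains all the arcs longer than $1/2+3w$ and none shorter than $1/2-3w$.

### 4.2 Chromatic Number

Let $\mathcal D$ be the set of probability measures $\nu$ on $[0,1]$ that are symmetric about $1/2$ and whose distribution function $\varphi$ satisfies
$$\varphi(a)+\varphi(b)+\varphi(c)\le1\qquad\text{whenever }a,b,c\ge0,\ a+b+c<1.\tag{8}$$
Symmetry alone gives $\varphi(a)+\varphi(b)\le1$ for $a+b<1$. Letting $c\uparrow1-a-b$ in (8) and using symmetry gives $\varphi(a)+\varphi(b)\le\varphi(a+b)$. By induction,
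$$\sum_i\varphi(a_i)\le1\qquad\text{whenever }a_i\ge0,\ \sum_ia_i<1.\tag{9}$$
Define
$$V_n=\sup_{\nu\in\mathcal D}\int Q(t)\,d\nu(t)=\sup_{\nu\in\mathcal D}\sum_{i=1}^n\varphi(\ell_i).$$
Almost surely no set of lengths sums to exactly one, so (9) gives $V_n\le B_n$.

Both bounds on $\chi$ use the contraction $\kappa_\eta(s)=\eta+(1-2\eta)s$ of $[0,1]$. It preserves symmetry and moves each point by at most $\eta$.

**Proposition 4.3.** *Very likely $\chi(G)\ge V_n+d_n-C\varepsilon$.*

*Proof.* Assume the conclusions of Theorem 3.4, and let $\nu\in\mathcal D$. For $s\in[0,1]$, let $g_s=f_t$, where $t\in\Gamma$ is nearest to $\kappa_{6w}(s)$. Then $g_s$ is within $2w$ of $\kappa_{6w}(s)$, and $g_s^*$ is within $2w$ of $\kappa_{6w}(1-s)$. Assign to vertex $i$ the number
$$z_i=\frac12\int\big(\mathbf 1\{i\text{ is above }g_s\}+\mathbf 1\{i\text{ is above }g_s^*\}\big)\,d\nu(s).$$
By the symmetry of $\nu$,
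$$z_i\le\varphi(a_i),\qquad\text{where } a_i=\frac{\ell_i-4w}{1-12w}.$$

We claim that $\sum_{i\in I}z_i\le1$ for every independent set $I$ of $G$. Discard the vertices with $z_i=0$, so that $a_i\ge0$ for those that remain. The claim is clear if $|I|\le1$.

**Case I:** $I=\{i,j\}$. By Lemma 2.1(a), we cannot have $i$ above $g_s$ and $j$ above $g_s^*$, nor the same with $i$ and $j$ exchanged. Integrating gives $z_i+z_j\le1$.

**Case II:** $|I|\ge3$. Disjoint closed arcs have total length below one. Hence $\sum_{i\in I}a_i<(1-4|I|w)/(1-12w)\le1$, and (9) applies.

Summing over the classes of an optimal colouring, and using Theorem 3.4(a) and (d), we get
$$\chi(G)\ge\sum_iz_i=\int Q(g_s)\,d\nu(s)\ge\int Q(s)\,d\nu(s)+d_n-C\varepsilon.$$
This holds for all $\nu\in\mathcal D$ on the same event. ∎

For the upper bound, we remove a few triples of disjoint arcs and apply Lemma 2.3 to the rest. A linear program determines which triples to remove.

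**Proposition 4.4.** *Very likely $\chi(G)\le V_n+d_n+C\varepsilon$ and $B_n\le V_n+C\varepsilon$.*

*Proof.* Assume the conclusions of Theorem 3.4.

**Step 1: The linear program.** A *type* is a triple $\sigma=(a,b,c)\in\Gamma^3$ with $a+b+c\le1-15w$. For $t\in\Gamma$, put
$$q_t(a)=\tfrac12\big(\mathbf 1\{a\ge t\}+\mathbf 1\{a\ge1-t\}\big),\qquad q_t(\sigma)=q_t(a)+q_t(b)+q_t(c).$$
Let $U$ be the maximum of $\sum_t\pi_tQ(t)$ over probability vectors $\pi$ on $\Gamma$ that satisfy $\sum_t\pi_tq_t(\sigma)\le1$ for every type.

For the uniform vector, $\sum_t\pi_tq_t(a)=(Ka+1)/(K+1)\le a+w$. This vector therefore satisfies every constraint with slack at least $12w$. By linear programming duality, there are numbers $\lambda_\sigma\ge0$ such that
$$Q(t)+\sum_\sigma\lambda_\sigma\big(1-q_t(\sigma)\big)\le U\qquad(t\in\Gamma).\tag{10}$$
Theorem 3.4(a) gives $|U-n/2|\le CR$. Averaging (10) over $t$, we obtain
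$$\sum_\sigma\lambda_\sigma\le CR/w=o(\sqrt n\,T^{1/3}).\tag{11}$$

**Step 2: Comparison with $V_n$.** For an optimal $\pi$, the function $\psi(a)=\sum_t\pi_tq_t(a)$ is the distribution function of a symmetric measure $\nu_0$ on $\Gamma$, and $U=\int Q\,d\nu_0$. Put $\eta=15w$. Rounding down to the grid shows that $\psi(a)+\psi(b)+\psi(c)\le1$ for all real $a,b,c\ge0$ with sum at most $1-\eta$.

Let $\nu$ be the image of $\nu_0$ under $\kappa_\eta$. Its distribution function is $\varphi(a)=\psi((a-\eta)/(1-2\eta))$. To check (8), suppose $a+b+c<1$. If one of $a,b,c$ is below $\eta$, its term vanishes, and symmetry bounds the sum of the other two. Otherwise, the three arguments of $\psi$ are nonnegative, and their sum is below $(1-3\eta)/(1-2\eta)\le1-\eta$. Thus $\nu\in\mathcal D$, and Theorem 3.4(a) gives
$$U\le V_n+C\varepsilon.\tag{12}$$

**Step 3: Removing triples.** For each type $(a,b,c)$, fix three disjoint half-open intervals of the circle with lengths $a+5w$, $b+5w$ and $c+5w$. An arc *fits* an interval if it starts in the first part of length $w$ and ends in the last part of length $w$. This has probability $w^2$. By Chernoff's bound, very likely each of these $O(K^3)$ intervals is fitted by at least $nw^2/2$ arcs.

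By (11), $\sum\lambda_\sigma=o(nw^2)$. We can therefore choose $\lfloor\lambda_\sigma\rfloor$ triples for each type $\sigma$, taking one arc for each of its three intervals and using no arc twice. Each triple consists of disjoint arcs with lengths at least $a+3w$, $b+3w$ and $c+3w$. Give each triple its own colour, and let $J$ be the set of remaining vertices. By Lemma 2.3,
$$\chi(G)\le1+\max_{f\in\mathcal L}\Big(Q_J(f)+\sum_\sigma\lfloor\lambda_\sigma\rfloor\Big).\tag{13}$$

**Step 4: Bounding the maximum.** If $f$ is not level, then $Q_J(f)\le Q(f)$, Theorem 3.4(b) and (11) show that the bracket in (13) is at most $U+d_n$.

If $f$ is level, let $t\in\Gamma$ be nearest to $f(0)$. Then $|f-t|\le3w$ and $|f^*-(1-t)|\le3w$. So each removed triple of type $\sigma$ contributed at least $q_t(\sigma)$ to $Q(f)$. By Theorem 3.4(a) and (c), the bracket is at most
$$Q(f)+\sum_\sigma\lfloor\lambda_\sigma\rfloor\big(1-q_t(\sigma)\big)\le Q(t)+d_n+C\varepsilon+\sum_\sigma\lambda_\sigma\big(1-q_t(\sigma)\big)+CK^3.$$
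By (10) and (12), this is at most $V_n+d_n+C\varepsilon$.

For $B_n$, put each triple in its own bin and use the second statement of Lemma 2.3. Only constant functions $f$ now occur. They satisfy $Q(f)\le Q(t)+C\varepsilon$, so the same calculation applies without the term $d_n$. ∎

The two propositions and the inequality $V_n\le B_n$ give our main result.

**Theorem 4.5.** *Very likely*
$$|\chi(G)-B_n-d_n|\le C\varepsilon\qquad\text{and}\qquad0\le B_n-V_n\le C\varepsilon.$$

**Remark 4.6.** The numbers $z_i$ also bound the fractional chromatic number from below, so it satisfies the same estimate. The colouring in Proposition 4.4 has classes of size at most three. Given the arcs in uniform coordinates, it is found in polynomial time from one linear program and one maximum matching. Very likely it uses at most $\chi(G)+C\varepsilon$ colours.

### 4.3 Joint Distribution

Let $\beta$ be a standard Brownian motion. Define
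$$\xi_\omega=\tfrac12\beta(1),\qquad \xi_\chi=\tfrac12\sup_{\nu\in\mathcal D}\int\beta\big(2\min\{t,1-t\}\big)\,d\nu(t).$$

**Theorem 4.7.** *For every continuous circular distribution,*
$$\left(\frac{\omega(G)-n/2-d_n}{\sqrt n},\ \frac{\chi(G)-n/2-d_n}{\sqrt n}\right)\longrightarrow(\xi_\omega,\xi_\chi)$$
*in distribution and with all moments. The variable $\xi_\omega$ is $N(0,1/4)$, whereas $\xi_\chi$ is not normal. Moreover, $\xi_\chi>\xi_\omega$ almost surely, and*
$$\frac1{\sqrt{6\pi}}\le\lim_{n\to\infty}\frac{E[\chi(G)-\omega(G)]}{\sqrt n}\le\frac1{\sqrt{2\pi}}.$$

*Proof.* For $t\le1/2$,
$$2Q(t)-n=\#\{i:\ell_i\ge1-t\}-\#\{i:\ell_i<t\}.$$
This process is centred, with covariance $2n\min\{s,t\}$. By Donsker's theorem, $(Q(t)-n/2)/\sqrt n$ converges as a process on $[0,1]$ to $\frac12\beta(2\min\{t,1-t\})$. Evaluation at $1/2$ and the functional $y\mapsto\sup_{\nu\in\mathcal D}\int y\,d\nu$ are continuous in the supremum norm. Theorems 4.1 and 4.5 now give convergence in distribution.

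Replacing one arc changes $\omega$ and $\chi$ by at most one. By the bounded differences inequality, $(\omega-E\omega)/\sqrt n$ and $(\chi-E\chi)/\sqrt n$ are uniformly sub-Gaussian. Tightness then forces both means to be $n/2+d_n+O(\sqrt n)$. Uniform integrability gives convergence of all moments.

For $1/3\le t\le1/2$, the measure with equal masses at $t$ and $1-t$ belongs to $\mathcal D$, because one of $a,b,c$ in (8) is below $1/3$. Hence
$$\tfrac12\max_{2/3\le s\le1}\big(\beta(s)-\beta(1)\big)\le\xi_\chi-\xi_\omega\le\tfrac12\max_{0\le s\le1}\big(\beta(s)-\beta(1)\big).$$
With $Z$ standard normal, the two outer variables are distributed as $|Z|/(2\sqrt3)$ and $|Z|/2$. This gives strict positivity and the bounds on the mean.

Finally, $\frac12\beta(1)\le\xi_\chi\le\frac12\max_{[0,1]}\beta$. The reflection principle gives
$$P(Z>2x)\le P(\xi_\chi>x)\le2P(Z>2x)\qquad(x>0).$$
The only normal law with such a tail is $N(0,1/4)$. Since $E\xi_\chi>0$, the variable $\xi_\chi$ is not normal. ∎

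### 4.4 Independence Number

The third parameter needs no new idea. The greedy argument used for random intervals by Justicz et al. (1990) and Boucheron and Fernandez de la Vega (2001) adapts directly.

**Proposition 4.8.** *With $a_n=\sqrt{2n/\pi}$, the variable $(\alpha(G)-a_n)/\sqrt{a_n}$ converges in distribution to $N(0,4/\pi-1)$.*

*Proof.* Deleting all arcs through $0$ lowers $\alpha$ by at most one. For a Poisson number of arcs with mean $\lambda$, the remaining endpoint pairs form a Poisson process of intensity $\lambda$ on $\{0<\theta<\phi<1\}$. Extend it to $\{0<\theta<\phi\}$.

Repeatedly choose the interval that ends first among those starting after the previous choice ends. The chosen intervals that end before $1$ form a maximum independent set. The increments of their right endpoints are i.i.d., with tail $e^{-\lambda x^2/2}$. Their number is thus a renewal count at time $\sqrt\lambda$, with steps of mean $\sqrt{\pi/2}$ and variance $2-\pi/2$.

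The renewal central limit theorem gives the result for a Poisson sample. For a fixed sample, use monotonicity and take $\lambda=n\pm n^{2/3}$. This shifts the centring by $O(n^{1/6})=o(\sqrt{a_n})$. ∎

## 5 A Test for Randomness

Given observations $\theta_1,\dots,\theta_{2n}$, let $G$ be the graph of the arcs from $\theta_{2i-1}$ to $\theta_{2i}$. Let $\widetilde G$ be the graph of the arcs from $\theta_{2i}$ to $\theta_{2i-1}$. We reject randomness for large values of
$$S_n=\omega(G)+\omega(\widetilde G)-n.$$
This statistic depends only on the cyclic order of the observations. Its null law is therefore the same for all continuous populations, and critical values can be simulated. The normal fluctuations of the two clique numbers cancel in the sum.

**Theorem 5.1.** *(a) For i.i.d. continuous observations, very likely $|S_n-2d_n|\le C\varepsilon$.*

*(b) Suppose the pairs $(\theta_{2i-1},\theta_{2i})$ are stationary and ergodic, with a density that is not almost everywhere symmetric in its two arguments. Then the power of the test tends to one at every fixed level.*

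*Proof.* In (a), $\widetilde G$ is an RCAG with lengths $1-\ell_i$. Apply Theorem 4.1 to both graphs and add.

For (b), form the cylinder coordinates from the untransformed angles, and let $\mu$ be the law of $(x_1,\ell_1)$. It has a density and is not invariant under $\iota$. By Lebesgue's differentiation theorem, there is a square $\Delta$ with $\mu(\Delta)\neq\mu(\iota\Delta)$ whose diagonal runs from $(x,t)$ to $(x+\gamma,t)$, where $0<\gamma<1-|1-2t|$.

On $[x,x+\gamma]$, let $f$ and $g$ be the lower and upper boundaries of $\Delta$. Continue both linearly to $(x+1,1-t)$, and extend them to self-dual members of $\mathcal L$. Lemma 2.2 gives $\omega(G)\ge N(f)$ and $\omega(\widetilde G)\ge n-N(g)$, and likewise with $f$ and $g$ exchanged. By the ergodic theorem,
$$\liminf_{n\to\infty}S_n/n\ge|\mu(\Delta)-\mu(\iota\Delta)|>0$$
almost surely. The critical value is $o(n)$ by (a), so the power tends to one. ∎

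## 6 Concluding Remarks

We have found the limit laws of the clique, chromatic and independence numbers of an RCAG. The first two differ from their linear counterparts in two ways. The freedom to bend the boundary of a clique adds a common term of order $\sqrt n(\log n)^{3/4}$. Imbalances between long and short arcs then separate $\chi$ from $\omega$ by a random amount of order $\sqrt n$.

Our centring $d_n=u(n/4)$ is an exact expectation. We have used only its order of magnitude and have not evaluated its leading constant. We have not tried to optimize the exponent $1/10$ in the error term, and Theorem 5.1 makes no claim about alternatives with a symmetric pair density. Such alternatives, and intersection graphs of random caps on spheres, are natural subjects for further work.

## References

Boucheron, S. and Fernandez de la Vega, W. (2001). On the independence number of random interval graphs. *Combinatorics, Probability and Computing*, 10:385–396.

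Cheng, X., Otto, F., and Palmieri, M. (2026). Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726.

Garey, M. R., Johnson, D. S., Miller, G. L., and Papadimitriou, C. H. (1980). The complexity of coloring circular arcs and chords. *SIAM Journal on Algebraic and Discrete Methods*, 1:216–227.

Gavril, F. (1974). Algorithms on circular-arc graphs. *Networks*, 4:357–369.

Gehlot, S. and Laha, A. K. (2025). New tests of randomness for circular data. arXiv:2506.23522.

Johansson, K. (2000). Transversal fluctuations for increasing subsequences on the plane. *Probability Theory and Related Fields*, 116:445–456.

Justicz, J., Scheinerman, E. R., and Winkler, P. M. (1990). Random intervals. *American Mathematical Monthly*, 97:881–889.

Karapetyan, I. A. (1980). On the coloring of arc graphs (in Russian). *Doklady Akademii Nauk Armyanskoi SSR*, 70:306–311.

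Karp, R. M., Luby, M., and Marchetti-Spaccamela, A. (1984). A probabilistic analysis of multidimensional bin packing problems. In *Proceedings of the 16th ACM Symposium on Theory of Computing*, 289–298.

Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9:161–187.

Lovász, L. and Plummer, M. D. (1986). *Matching Theory*. North-Holland.

Lueker, G. S. (1983). Bin packing with items uniformly distributed over intervals $[a,b]$. In *Proceedings of the 24th IEEE Symposium on Foundations of Computer Science*, 289–297.

Otto, F., Palmieri, M., and Wagner, C. (2025). On minimizing curves in a Brownian potential. arXiv:2503.12471.

Rhee, W. T. (1993). Optimal bin packing of items of sizes uniformly distributed over $[0,1]$. *Mathematics of Operations Research*, 18:694–704.

Rhee, W. T. and Talagrand, M. (1988). Exact bounds for the stochastic upward matching problem. *Transactions of the American Mathematical Society*, 307:109–125.

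Rhee, W. T. and Talagrand, M. (1989). Optimal bin packing with items of random sizes III. *SIAM Journal on Computing*, 18:473–486.

Sanders, P. and Vöcking, B. (2002). Random arc allocation and applications. In *Proceedings of the 8th Scandinavian Workshop on Algorithm Theory*.

Scheinerman, E. R. (1988). Random interval graphs. *Combinatorica*, 8:357–371.

Shor, P. W. (1986). The average-case analysis of some on-line algorithms for bin packing. *Combinatorica*, 6:179–200.

Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probability Theory and Related Fields*, 118:427–438.
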